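# Dimension-Free Convergence and Fluctuations of the Regularized Tyler Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Tyler estimator (RTE) with parameter $\rho$ is known to converge to a deterministic matrix, with Gaussian fluctuations, when the sample size $n$ grows while the dimension $N$ and the scatter matrix $\Sigma$ stay fixed. We let both vary and show that the relevant dimension is $m=N(1-\rho)$. For $m\ge5/2$, the worst-case relative spectral error over all $\Sigma$ is $\sqrt{m/n}$ up to absolute constants. Two smaller values of $m$ are exceptional: the worst-case rate is $\sqrt{\log n/n}$ at $m=2$, and uniform convergence fails at $m=1$. We also bound the error along the whole regularization path. Finally, we extend the central limit theorem to the full range $m=o(n)$. It holds unchanged for the inverse of the RTE. For the RTE itself, an explicit shift appears once $m$ reaches the order $\sqrt n$.

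## I. Introduction

Tyler's estimator of scatter [2] uses only the directions of the observations, which makes it insensitive to heavy tails. It does not exist when observations are fewer than dimensions, and it can be badly conditioned. The RTE [3], [4] repairs both defects by shrinking towards the identity. To tune it, or to set a detection threshold with it, one needs its sampling distribution.

This distribution has been studied in two separate regimes. For $N$ proportional to $n$, Couillet and McKay [5] approximated the RTE by a regularized sample covariance matrix, and Couillet, Kammoun and Pascal [6] found the fluctuations of its bilinear forms. For fixed $N$, Kammoun, Couillet, Pascal and Alouini [1] proved convergence to a deterministic matrix $\Sigma_0(\rho)$, together with a central limit theorem (CLT). Their analysis does not say how large $n$ must be. Its bounds also deteriorate when $\rho$ is small or $\Sigma$ is ill-conditioned, although ill-conditioning is a main reason to regularize.

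This paper determines how far the two results of [1] extend. Section II gives finite-sample error bounds with matching lower bounds. They show that the conditioning of $\Sigma$ can spoil the rate only when $m$ is near 1 or 2. Section III proves the CLT for $m=o(n)$, and Section IV works out an example. The proofs are in the appendices.

**Notation.** The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\operatorname{cond}$ is the condition number. The sample average is $\langle f\rangle=\frac1n\sum_if_i$. We put $|f|_p=\langle|f|^p\rangle^{1/p}$ and $|f|_\infty=\max_i|f_i|$, and reserve $\|\cdot\|_{L^p}$ for moments. The positive constants $c,C$ may change between lines. In the lemmas and theorems they are absolute unless they carry a subscript.

## II. Convergence of the regularized Tyler estimator

**Assumption A-1.** The observations are $x_i=\tau_i\Sigma^{1/2}w_i$, $i=1,\dots,n$. Here $\Sigma\succ0$, the $w_i$ are independent $\mathcal{CN}(0,I_N)$ vectors, and the $\tau_i$ are arbitrary nonzero scalars.

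This assumption holds throughout. Let $\rho\in(0,1)$ and $m=N(1-\rho)$. For $n>m$, the RTE is the almost surely unique positive definite solution [3], [4] of
$$\hat C=\frac mn\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I. \tag{1}$$
Its population version solves
$$\Sigma_0=m\,\mathbb E\Big[\frac{xx^*}{x^*\Sigma_0^{-1}x}\Big]+\rho I. \tag{2}$$
By [1, Section II], $\Sigma_0$ exists, is unique, is diagonal in any eigenbasis of $\Sigma$, and satisfies $\|\Sigma_0\|\le\operatorname{cond}\Sigma$. We work in such a basis, with the eigenvalues of $\Sigma$ ordered as $\lambda_1\ge\dots\ge\lambda_N$.

### A. Review of known results

For fixed $N$, $\Sigma$ and $\kappa>0$, Theorem 3 of [1] states that $\sup_{\rho\in[\kappa,1]}\|\hat C-\Sigma_0\|\to0$ almost surely. Theorem 8 of [1] gives the Gaussian limit of $\sqrt n(\hat C-\Sigma_0)$. The rate $O_p(1/n)$ printed in the arXiv version of the former is incompatible with the latter, and should read $O_p(n^{-1/2})$.

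Finite-sample bounds on the weights of the RTE are due to Goes, Lerman and Nadler [7] and to Romanov, Kur and Nadler [8], who also allow non-elliptical data. They concern comparable $N$ and $n$, with constants that depend on $N/n$, on $\rho$ and on the spectrum of $\Sigma$.

For the unregularized estimator and real data, Lau and Ramachandran [10] obtained the optimal relative error $\sqrt{N/n}$, removing a logarithmic loss in the work of Franks and Moitra [9]. Both papers use affine equivariance to reduce to $\Sigma=I$. The RTE has no such equivariance, and Theorem 4 below shows that its dependence on $\Sigma$ is real.

### B. Convergence in arbitrary dimension

We measure the error in the coordinates where $\Sigma_0$ is the identity. Put
$$A=\Sigma_0^{-1/2}\hat C\,\Sigma_0^{-1/2},\qquad \Delta=A-I,\qquad P=\rho\Sigma_0^{-1},\qquad D=\frac{\Sigma_0^{-1}\Sigma}{\operatorname{tr}\Sigma_0^{-1}\Sigma}.$$
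Up to a phase, the direction of $\Sigma_0^{-1/2}x$ is $u=D^{1/2}w/\sqrt S$, where $S=w^*Dw$. Equation (2) becomes
$$Q:=m\,\mathbb E\,uu^*=I-P,\qquad \operatorname{tr}Q=m. \tag{3}$$
The matrices $P,Q,D$ are diagonal, with entries $p_j,q_j,d_j$. For $f\in\mathbb C^n$ define
$$G(f)=\frac mn\sum_if_iu_iu_i^*,\qquad \hat Q=G(\mathbf 1),\qquad H=\hat Q-Q.$$
With the weights $\omega_i=1/(u_i^*A^{-1}u_i)$, equation (1) gives
$$A=P+G(\omega),\qquad |\omega-1|_\infty\le\|\Delta\|,\qquad \operatorname{tr}P(I-A^{-1})=0. \tag{4}$$
The last identity follows by multiplying the first by $A^{-1}$ and taking traces. It fixes the scale of the weights, and an observation enters it through
$$\xi=\frac{m\,u^*Pu}{\eta},\qquad \eta=\operatorname{tr}PQ,\qquad \mathbb E\xi=1. \tag{5}$$
The tail of $\xi$ is the source of all the exceptional behavior described below.

We also need the operator $\mathcal L(Y)=m\,\mathbb E[(u^*Yu)uu^*]$ on Hermitian matrices. It is self-adjoint, preserves positivity, and maps $I$ to $Q\prec I$. Hence $(I-\mathcal L)^{-1}=\sum_{k\ge0}\mathcal L^k$ exists.

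Our first lemma describes the regularization path. A prime denotes the derivative in $m$, with $N$ and $\Sigma$ fixed.

**Lemma 1.** *One has $d_1\ge\dots\ge d_N$ and $P'=-aP$, where $a$ is diagonal with $a_1\ge\dots\ge a_N\ge0$. The function $s=\log\operatorname{cond}\Sigma_0$ satisfies $s'=a_1-a_N\ge0$ and $0\le s\le\log\operatorname{cond}\Sigma$.*

*Proof.* See Appendix A.

The next two assumptions involve a number $K\ge2$.

**Assumption A-2.** Either $\operatorname{cond}\Sigma\le K$, or $|m-k|\ge1/K$ for each $k\in\{1,2\}$ with $k<N$.

**Assumption A-3.** Either $\operatorname{cond}\Sigma\le K$, or $|m-k|\ge1/K$ for each $k\in\{1,\dots,N-1\}$.

Clearly A-3 implies A-2. When $m\ge5/2$, Assumption A-2 holds with $K=2$ for every $\Sigma$.

**Lemma 2.** *One has $mD\preceq2Q$. Let $\mu\ge1+m$ satisfy $\mu\|D\|\le9$, as $\mu=1+m$ does. Let $Y\succeq0$ and $p\ge1$.*

*(a) $\|\mu1_{\{S<1/2\}}\|_{L^p}\le Cp$, $\ \|\mu\,u^*Yu\|_{L^p}\le Cp\operatorname{tr}Y$, and $\mathbb E(u^*Yu)^{1/3}\le(4\operatorname{tr}DY)^{1/3}$.*

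*(b) $\operatorname{Var}(u^*Xu)\le C\|X\|^2/\mu$ for every Hermitian $X$.*

*(c) If $m\ge5/2$, then $\|m\,u^*Yu\|_{L^{5/2}}\le C\operatorname{tr}YQ$. If $m=2$ and $p<2$, then $\mathbb E\xi^p\le C/(2-p)$.*

*(d) Under A-2, $\|\xi\|_{L^{5/2}}\le CK$. Under A-3, $\|\xi\|_{L^p}\le CKp$.*

*Proof.* See Appendix B.

We can now state the first main result.

**Theorem 3.** *Let $\mathcal I\subset(0,1)$ be an interval of values of $\rho$, possibly a single point, on which $n>m$. Put*
$$M=1+\sup_{\mathcal I}m,\qquad \ell=\sup_{\mathcal I}s-\inf_{\mathcal I}s\le\log\operatorname{cond}\Sigma .$$

*(i) If A-2 holds on $\mathcal I$, then*
$$\mathbb E\min\Big\{1,\sup_{\rho\in\mathcal I}\|\Delta\|^2\Big\}\le C_K\frac{M+\ell}{n}. \tag{6}$$

*(ii) If A-3 holds on $\mathcal I$, $t\ge2$ and $n\ge C_K(M+t)$, then*
$$\mathbb P\Big(\sup_{\rho\in\mathcal I}\|\Delta\|>C_K\sqrt{\frac{M+t}{n}}\Big)\le(1+\ell)e^{-t}. \tag{7}$$

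*Proof.* See Appendix C.

For a single $\rho$ we have $\ell=0$. Thus, for $m\ge5/2$, relative accuracy $\epsilon$ is reached with $O(m/\epsilon^2)$ observations, whatever $N$ and $\Sigma$ are. This can be far fewer than $N$. The number $m$ plays the role that the effective rank plays for the sample covariance matrix [11].

For fixed $N$ and $\Sigma$, Assumption A-3 holds on all of $(0,1)$. So (7) shows that $\sup_{0<\rho<1}\|\hat C-\Sigma_0\|$ is $O_p(n^{-1/2})$ and, by Borel–Cantelli, tends to zero almost surely. This is the convergence theorem of [1] without the cutoff $\kappa$. Taking $\Sigma=I$ and letting $\rho\to0$ in (7) gives the complex counterpart of the error bound of [10].

The next theorem shows that neither the rate nor the excluded values of $m$ are artifacts of the proof.

**Theorem 4.** *Let $n>m\ge1$ and $\mathcal R=\sup_{\Sigma\succ0}\mathbb E\min\{1,\|\Delta\|\}$, with $N$ and $\rho$ given.*

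*(i) Always $\mathcal R\ge c\sqrt{m/n}$. If $m\ge5/2$, then also $\mathcal R\le C\sqrt{m/n}$.*

*(ii) If $m=2$, then $c\sqrt{\log n/n}\le\mathcal R\le C\sqrt{\log n/n}$.*

*(iii) If $m=1$, then $\mathcal R=1$ for every $n$.*

*(iv) If $m\ge2$ is an integer, then $\sup_\Sigma\mathbb P(\|\Delta\|>1/10)\ge c_Nn^{-m}$ for all large $n$.*

*Proof.* See Appendix D.

By (iv), no exponential bound such as (7) holds uniformly in $\Sigma$ at an integer $m$.

## III. Second-order statistics for $m=o(n)$

For a Hermitian matrix $B$, consider the two statistics
$$T^-=\operatorname{tr}B(I-A^{-1}),\qquad T^+=\operatorname{tr}B\Big(\Delta-\frac{m}{n-m}Q\Big). \tag{8}$$
The first compares $\hat C^{-1}$ with $\Sigma_0^{-1}$. The second compares $\hat C$ with the shifted matrix $\Sigma_0+\frac m{n-m}(\Sigma_0-\rho I)$.

We measure the size of $B$ by $\nu(B)=\|m\,u^*|B|u\|_{L^{5/2}}$, where $|B|=(B^2)^{1/2}$. Lemma 2 gives $\nu(B)\le C\|B\|_*$, which covers bilinear forms in unit vectors. For $m\ge5/2$ it gives the stronger bound $\nu(B)\le C\operatorname{tr}|B|Q$.

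**Theorem 5.** *Let $N,\Sigma,\rho,B$ depend on $n$. Suppose that A-2 holds with a fixed $K$, that $m/n\to0$, and that $\nu(B)$ is bounded. Put $\psi=m\,u^*[(I-\mathcal L)^{-1}B]u$. Then*
$$T^\pm=\frac1n\sum_{i=1}^n(\psi_i-\mathbb E\psi)+O_p\Big(\frac{\sqrt{1+m}}{n}\Big). \tag{9}$$
*The variance of $\psi$ is bounded. If it converges to $v$, then $\sqrt n\,T^\pm\to\mathcal N(0,v)$ in distribution.*

*Proof.* See Appendix E.

The matrix of $\mathcal L$ is the matrix $\tilde{\mathbf F}$ of [1]. For fixed $N,\Sigma,\rho$, the Cramér–Wold device therefore recovers [1, Theorem 8].

Theorem 5 keeps this covariance formula valid for all $m=o(n)$. For $m\ge5/2$ it needs no hypothesis on $\Sigma$, and by Theorem 4(i) it covers the whole range in which $\Delta\to0$ uniformly in $\Sigma$. Taking $B$ to be the orthogonal projector on $\Sigma_0^{-1/2}z$ gives
$$T^-=1-\frac{z^*\hat C^{-1}z}{z^*\Sigma_0^{-1}z}.$$
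So the quadratic form studied in [1] for detection needs no recentering in this range.

## IV. An explicit example

Let $\Sigma=I$ and fix $\rho$. Then $\Sigma_0=I$, $Q=(1-\rho)I$, and $u$ is uniform on the sphere. Hence $\mathcal L(Y)=\frac{1-\rho}{N+1}\big(Y+(\operatorname{tr}Y)I\big)$. When $B$ is the projector on the first coordinate,
$$\operatorname{Var}\psi=(1-\rho)^2\frac{N^2-1}{(N+\rho)^2}.$$

Let $N\to\infty$ with $N=o(n)$. Theorem 5 gives
$$\sqrt n\big([\hat C^{-1}]_{11}-1\big)\to\mathcal N\big(0,(1-\rho)^2\big).$$
If moreover $N/\sqrt n\to\chi<\infty$, then
$$\sqrt n\big(\hat C_{11}-1\big)\to\mathcal N\big((1-\rho)^2\chi,\ (1-\rho)^2\big).$$
If $N/\sqrt n\to\infty$, this last statistic diverges. The centering of $\hat C$ at $\Sigma_0$ is therefore valid here exactly when $N^2=o(n)$.

## V. Conclusions

The number $m=N(1-\rho)$, which determines when the RTE exists, also determines its accuracy. Away from $m=1$ and $m=2$, convergence and Gaussian fluctuations hold for $n\gg1+m$, regardless of the dimension and the conditioning.

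Theorem 5 does not cover $m$ proportional to $n$, where [6] applies under spectral assumptions on $\Sigma$. We have not determined whether the term $\ell$ in (6) is necessary. The exceptional values were derived for complex data, and the real case needs a separate computation.

## Appendix A. Proof of Lemma 1

Put $c_j(t)=d_j/(1+td_j)$ and $\Pi(t)=\prod_k(1+td_k)^{-1}$. As in [1], write $S^{-1}=\int_0^\infty e^{-tS}dt$ and $S^{-2}=\int_0^\infty te^{-tS}dt$. For diagonal $Y$ with entries $y_j$, the matrix $\mathcal L(Y)$ is diagonal, and
$$q_j=m\int_0^\infty c_j\Pi\,dt,\qquad \mathcal L(Y)_{jj}=m\int_0^\infty t\,\Pi\Big(c_j\sum_ky_kc_k+y_jc_j^2\Big)dt .$$

If $d_j>d_k$, then $q_j>q_k$, so $p_j<p_k$. Since $d_j$ is proportional to $\lambda_jp_j$, this forces $\lambda_j>\lambda_k$. Hence $d_j$ and $q_j$ are nonincreasing in $j$, and $\operatorname{cond}\Sigma_0=p_N/p_1\le\lambda_1/\lambda_N$. The second formula now shows that $\mathcal L$ preserves the cone of diagonal matrices with nonnegative, nonincreasing entries.

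The matrix $Z=P^{-1}$ solves $Z=I+m\,\mathbb E[xx^*/(x^*Z^{-1}x)]$. Since $I-\mathcal L$ is invertible, the implicit function theorem shows that $Z$ is smooth in $m$. Differentiating, $a=Z^{-1}Z'$ satisfies $a=Q/m+\mathcal L(a)$. Thus $a=\sum_k\mathcal L^k(Q)/m$ lies in the cone, and $s'=(\log(p_N/p_1))'=a_1-a_N$. ∎

## Appendix B. Proof of Lemma 2

Jensen's inequality under the probability measure $|w_j|^2d\mathbb P$ gives
$$\frac{q_j}m\ge\frac{d_j}{\mathbb E[|w_j|^2S]}=\frac{d_j}{1+d_j}\ge\frac{d_j}2 .$$

*(a)* From $\mathbb Ee^{-tS}\le\exp(-t+t^2\operatorname{tr}D^2/2)$ and $\operatorname{tr}D^2\le9/\mu$ we get $\mathbb P(S<1/2)\le e^{-\mu/72}$. This proves the first bound. For a unit vector $v$,
$$\mu|v^*u|^2\le2\mu|v^*D^{1/2}w|^2+\mu1_{\{S<1/2\}}.$$
The second bound follows by diagonalizing $Y$. By convexity $\mathbb ES^{-1/2}\le\mathbb E|w_1|^{-1}=\sqrt\pi$, and Hölder's inequality gives the third.

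*(b)* Let $X_0=X-(\operatorname{tr}DX)I$, so that $\|X_0\|\le2\|X\|$. The variable $S\,u^*X_0u=w^*D^{1/2}X_0D^{1/2}w$ is centered, with variance at most $\|X_0\|^2\operatorname{tr}D^2$. Hence
$$\mathbb E(u^*X_0u)^2\le\|X_0\|^2\big(4\operatorname{tr}D^2+e^{-\mu/72}\big).$$

*(c)* Let $r\in\{1,2\}$ and $m\ge r+1/2$. Since $q_j\le1$, we have $\mathbb E\sum_{j>r}|u_j|^2\ge1-r/m\ge1/5$. The third bound in (a) then gives $\sum_{j>r}d_j\ge1/500$.

Put $\bar w_k=k^{-1}\sum_{j\le k}|w_j|^2$ and $d_{N+1}=0$. Then $S=\sum_kk(d_k-d_{k+1})\bar w_k$. The coefficients are nonnegative, and those with $k>r$ sum to at least $\sum_{j>r}d_j$. For $k>r$, the variable $\bar w_k$ is an average of variables distributed as $\bar w_{r+1}$. Jensen's inequality therefore gives
$$\mathbb ES^{-p}\le C\,\mathbb E\bar w_{r+1}^{-p}\le\frac C{r+1-p},\qquad 1\le p<r+1. \tag{10}$$

For $m\ge5/2$, use Hölder's inequality and (10) with $r=2$, $p=11/4$. This bounds $\|m\,u^*Yu\|_{L^{5/2}}$ by $Cm\operatorname{tr}DY\le2C\operatorname{tr}QY$.

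Next, $S\xi=\sum_j(mp_jd_j/\eta)|w_j|^2$, and these coefficients sum to at most 2. Since $S^{-p}$ decreases in $|w_j|$, Chebyshev's association inequality gives $\mathbb E(|w_j|^2/S)^p\le\mathbb E|w_j|^{2p}\,\mathbb ES^{-p}$. For $m=2$, apply (10) with $r=1$.

*(d)* If $\operatorname{cond}\Sigma\le K$, then $\xi\le\operatorname{cond}P\le K$ by Lemma 1. Under the other alternative of A-3, we have $\xi\le2K(1+m)$, by the following three cases.

- If $m\le1/2$, all $p_j\ge1/2$, so $\xi\le2$.
- If $m\ge N-1/2$, all $q_j\ge1/2$, so $\eta\ge\frac12\operatorname{tr}P$ and $\xi\le2m$.
- Otherwise $\eta\ge\frac12\sum_j\operatorname{dist}(q_j,\mathbb Z)\ge\frac12\operatorname{dist}(m,\mathbb Z)\ge\frac1{2K}$, so $\xi\le2Km$.

Thus $\xi\le2S\xi+2K(1+m)1_{\{S<1/2\}}$, whose $L^p$ norm is at most $CKp$. Under A-2, either $m\ge5/2$ and (c) applies with $Y=P/\eta$, or A-3 holds. ∎

## Appendix C. Proof of Theorem 3

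Constants may now depend on $K$. Write $G(f)=V\operatorname{diag}(f)V^*$ with $V=\sqrt{m/n}\,[u_1,\dots,u_n]$. Since $\|V\|^2=\|\hat Q\|$, we have, for every matrix $Y$,
$$\|G(f)\|\le\|\hat Q\|\,|f|_\infty,\qquad \|YG(f)\|_F^2\le\|\hat Q\|\,\big\langle|f|^2\,m\|Yu\|^2\big\rangle. \tag{11}$$
We shall bound $\|\Delta\|$ by a multiple of
$$\varepsilon=\|H\|+\eta^{-1/2}\|P^{1/2}H\|_F+|\langle\xi\rangle-1| .$$
The main tool is the inequality
$$\|G(f)\|\le(1-\gamma)|f|_\infty+16|\langle\xi f\rangle|\qquad\text{for all }f\in\mathbb R^n. \tag{12}$$
It is a weighted form of the $\infty$-expansion property introduced by Lau and Ramachandran [10].

**Step 1: deterministic stability.** *If (12) holds and $\varepsilon\le\varepsilon_0(\gamma)$, then $\|\Delta\|\le C\varepsilon/\gamma$.*

For an arbitrary positive vector $\omega$, put $A(\omega)=P+G(\omega)$, $F=A(\omega)-I$ and $\Lambda_i(\omega)=\omega_iu_i^*A(\omega)^{-1}u_i$. By uniqueness of the RTE, $\Lambda(\omega)=\mathbf 1$ implies $A(\omega)=A$. Define
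$$\Phi(\omega):=\eta^{-1}\operatorname{tr}P\big(I-A(\omega)^{-1}\big)=\langle\xi\omega\rangle-1-\eta^{-1}\operatorname{tr}PFA(\omega)^{-1}F. \tag{13}$$
Since $\operatorname{tr}P=N-m$, we have $m\langle\Lambda(\omega)\rangle=m+\eta\Phi(\omega)$.

For $t\in[0,1]$, consider the equation $\Lambda(\omega)=(1-t)\Lambda(\mathbf 1)+t\mathbf 1$. Every solution satisfies $\Phi(\omega)=(1-t)\Phi(\mathbf 1)$. Let $\omega=\mathbf 1+f$ be a solution with $\delta=|f|_\infty\le1/8$, and let $\varepsilon\le1/8$.

Then $F=H+G(f)$ has norm at most $1/2$. By (11), the last term of (13) is $O(\varepsilon^2+\delta^2)$. Likewise $\Phi(\mathbf 1)=O(\varepsilon)$. Hence $|\langle\xi f\rangle|\le C(\varepsilon+\delta^2)$, and (12) gives
$$\|F\|\le(1-\gamma)\delta+C(\varepsilon+\delta^2).$$
Also $|\Lambda_i(\omega)-1|\le2\varepsilon$, so $\delta\le\|F\|+3\varepsilon$. Therefore $\gamma\delta\le C_0(\varepsilon+\delta^2)$ for an absolute constant $C_0$.

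Put $\delta_0=\min\{1/8,\gamma/(2C_0)\}$. For small $\varepsilon$, every solution with $\delta\le\delta_0$ thus satisfies $\delta\le2C_0\varepsilon/\gamma<\delta_0$.

The Jacobian of $\Lambda$ with respect to $\log\omega$ has nonpositive off-diagonal entries. Its row sums are $\omega_iu_i^*A(\omega)^{-1}PA(\omega)^{-1}u_i>0$, so it is invertible. The set of $t$ admitting a solution with $\delta\le\delta_0$ is therefore open in $[0,1]$. It is closed by compactness and contains 0, so it contains 1. At $t=1$ we get $\|\Delta\|\le\varepsilon+2\delta\le C\varepsilon/\gamma$.

**Step 2: cutting the path.** By monotone convergence we may assume that $\mathcal I$ is compact. By Lemma 1, it splits into at most $1+\ell$ intervals on which $\int s'\,dm\le1$. Fix one of them, $\mathcal J$. Give the subscript $\mathcal J$ to quantities evaluated at its largest $m$, and put $\mu=1+m_{\mathcal J}$.

Let $b=a-a_NI$, so that $0\preceq b\preceq s'I$. Since $u$ is the direction of $P^{1/2}x$,
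$$(uu^*)'=(u^*bu)uu^*-\tfrac12(b\,uu^*+uu^*b). \tag{14}$$
Also $(P/p_N)'=-bP/p_N$. So the logarithmic derivatives of $u^*Pu/p_N$ and of its mean both lie in $[-2s',s']$. With $W=mP/\eta$, it follows that
$$|\xi'|\le3s'\xi,\qquad |W_{jj}'|\le2s'W_{jj},\qquad |d_j'|\le s'd_j. \tag{15}$$
On $\mathcal J$ we thus have $\xi\le e^3\xi_{\mathcal J}$, $D\preceq eD_{\mathcal J}$ and $\mu\|D\|\le9$.

**Step 3: proof of (12).** This step uses only a bound on $\|\xi_{\mathcal J}\|_{L^{3/2}}$. That bound provides a constant $b_0\ge1$ such that $\zeta=(e^3\xi_{\mathcal J}-b_0)_+$ has mean at most $1/24$. We prove the following, for a constant $\gamma\in(0,1/4]$.

*If $n\ge C\mu$, then outside an event of probability $Ce^{-cn}$, the condition $\langle\zeta\rangle\le1/12$ implies (12) at every point of $\mathcal J$ where $\varepsilon\le\gamma$.*

We use the small-ball method of Koltchinskii and Mendelson [12]. Put $\beta=1/(12b_0)$. Let $v$ be a unit vector with $v^*Qv\ge1/2$, and set $z=(mD)^{1/2}v$ and $X=m|v^*u|^2=|z^*w|^2/S$. By Hölder's inequality and Lemma 2(a),
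$$\tfrac12\le\mathbb EX\le(\mathbb EX^{1/3})^{3/5}(\mathbb EX^2)^{2/5}\le C\|z\|^{2/5}.$$
So, for an absolute $c_1\in(0,1]$, the vector $z$ lies in the fixed set
$$\mathcal Z=\{(e\mu D_{\mathcal J})^{1/2}y:\|y\|\le1\}\cap\{\|z\|\ge c_1\}.$$

Let $\vartheta=\beta c_1/32$. Let $\phi$ be the $1/\vartheta$-Lipschitz function equal to 1 on $[-\vartheta,\vartheta]$ and to 0 outside $[-2\vartheta,2\vartheta]$. On $\mathcal Z$ we have $\mathbb E\phi(\operatorname{Re}z^*w)\le\beta/8$. Symmetrization and contraction give
$$\mathbb E\sup_{z\in\mathcal Z}\big|\langle\phi(\operatorname{Re}z^*w)\rangle-\mathbb E\phi(\operatorname{Re}z^*w)\big|\le\frac C\vartheta\sqrt{\frac\mu n}.$$
Also $\mathbb P(S_{\mathcal J}>8/\beta)\le\beta/8$. By the bounded differences inequality, the following two statements hold with probability at least $1-Ce^{-cn}$:

- for every $z\in\mathcal Z$, at most $\beta n/4$ indices have $|z^*w_i|\le\vartheta$;
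- at most $\beta n/4$ indices have $S_{\mathcal J,i}>8/\beta$.

For every $v$ as above and every point of $\mathcal J$, all but $\beta n/2$ indices then satisfy $m|v^*u_i|^2\ge t_0:=\beta\vartheta^2/(8e)$. Set $\gamma=\beta t_0/8$.

Now let $|f|_\infty=1$. If $|\langle\xi f\rangle|\ge1/8$, then (12) follows from (11). Otherwise let $\mathcal A=\{i:f_i\le1/2\}$. Then
$$\tfrac18>\langle\xi f\rangle\ge\tfrac12\langle\xi\rangle-\tfrac32\langle\xi1_{\mathcal A}\rangle .$$
As $\langle\xi\rangle\ge3/4$, we get $1/6\le\langle\xi1_{\mathcal A}\rangle\le b_0|\mathcal A|/n+1/12$, that is, $|\mathcal A|\ge\beta n$.

For a unit vector with $v^*Qv\ge1/2$, this gives $v^*G(f)v\le v^*\hat Qv-\beta t_0/4\le1-\gamma$. For any other unit vector, $v^*G(f)v\le1/2+\gamma\le1-\gamma$. The same argument applies to $-f$, which proves (12).

**Step 4: the size of $\varepsilon$.** For $p\ge2$ put $\delta_p=\sqrt{(\mu+p)/n}+(\mu+p)/n$. We use two known bounds for averages of independent copies.

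- Suppose $\|v^*y\|_{L^p}\le\sqrt p\,\|v\|$ for all $v$ and all $p\ge2$. If $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le\mu$, then $\|\Gamma(\langle yy^*\rangle-\mathbb Eyy^*)\Gamma^*\|$ has $L^p$ norm at most $C\delta_p$. This is [13, Theorem 5.5] combined with the majorizing measure theorem.
- Suppose $Y$ is Hilbert-valued and $\|Y\|_{L^p}\le Cp$ for all $p\ge2$. Then $\|\langle Y\rangle-\mathbb EY\|_{L^p}\le C(\sqrt{p/n}+p/n)$. This is Bernstein's inequality in Hilbert space [14].

Call a variable *small* if it is at most $Y_1+Y_2$, where $\|Y_1\|_{L^p}\le C\delta_p$ for all $p\ge2$ and $\|Y_2\|_{L^2}\le C/\sqrt n$. Under A-3 we also require $\|Y_2\|_{L^p}\le C\delta_p$.

For a real function $\varphi$ of $w$ with $|\varphi|\le1$, put $U_\varphi=\langle\varphi uu^*\rangle-\mathbb E\varphi uu^*$. We claim that, at each point of $\mathcal J$, the variables
$$\mu\|U_\varphi\|,\qquad \sqrt\mu\,\|W^{1/2}U_\varphi\|_F,\qquad |\langle\varphi\xi\rangle-\mathbb E\varphi\xi| \tag{16}$$
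are small. For the third, this follows from Lemma 2(d) and Bernstein's inequality. For the other two, split the summands according to whether $S\ge1/2$.

The part of $U_\varphi$ with $S\ge1/2$ is $D^{1/2}\Theta D^{1/2}$, where $\Theta$ is the centered average of $\varphi1_{\{S\ge1/2\}}ww^*/S$. Apply the first bound to $y=(\varphi_\pm1_{\{S\ge1/2\}}/(2S))^{1/2}w$. Take for $\sqrt{10}\,\Gamma$ the matrix $(\mu D)^{1/2}$ with the coordinate row $\mathbf e_j^*$ appended. Two blocks of the resulting matrix show that $\mu\|D^{1/2}\Theta D^{1/2}\|$ and $\|(\mu D)^{1/2}\Theta\mathbf e_j\|$ have $L^p$ norm at most $C\delta_p$. Moreover,
$$\mu\|W^{1/2}D^{1/2}\Theta D^{1/2}\|_F^2=\sum_jW_{jj}d_j\,\|(\mu D)^{1/2}\Theta\mathbf e_j\|^2,\qquad \sum_jW_{jj}d_j\le2 .$$
By Minkowski's inequality, these parts qualify as $Y_1$.

The summands with $S<1/2$ have Frobenius norms at most $\mu1_{\{S<1/2\}}$ and $\mu1_{\{S<1/2\}}+\xi$ respectively. By Lemma 2 and Bernstein's inequality, these parts qualify as $Y_2$. This proves the claim. The bound for the first variable did not involve $\xi$, so under A-1 alone
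$$\big\|\,\|H\|\,\big\|_{L^p}\le C\delta_p. \tag{17}$$

Now $\varepsilon$ is at most the sum of the variables (16) with $\varphi=1$. By (14) and (15), the derivatives of $\mu U_1$, $\sqrt\mu\,W^{1/2}U_1$ and $\langle\xi\rangle-1$ are bounded, in the respective norms, by $Cs'$ times a sum of at most two variables of the form (16). Integrate over $\mathcal J$ and use Minkowski's inequality. Since $\int s'\le1$, the variable $\sup_{\mathcal J}\varepsilon$ is small.

**Step 5: conclusion.** For (i) we may assume $n\ge C(M+\ell)$. Let $p=2+\ell$. The maximum of the variables $Y_1$ over the intervals has $L^2$ norm at most $(1+\ell)^{1/p}\max\|Y_1\|_{L^p}\le C\sqrt{(M+\ell)/n}$. The maximum of the variables $Y_2$ has second moment at most $C(1+\ell)/n$. Hence $\mathbb E\sup_{\mathcal I}\varepsilon^2\le C(M+\ell)/n$.

By Chebyshev's inequality, $\mathbb P(\langle\zeta\rangle>1/12)\le C/n$ on each interval. Outside an event of probability $C(1+\ell)/n$, Steps 1 and 3 thus give $\min\{1,\sup\|\Delta\|\}\le C\sup\varepsilon$. This proves (6).

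For (ii), Markov's inequality with $p=t$ gives $\mathbb P(\sup_{\mathcal J}\varepsilon>C\delta_t)\le e^{-t}/2$. By Bernstein's inequality, $\mathbb P(\langle\zeta\rangle>1/12)\le Ce^{-cn}$. This event and the exceptional event of Step 3 have total probability at most $e^{-t}/2$. Step 1 and a union bound prove (7). ∎

## Appendix D. Proof of Theorem 4

Every diagonal $D\succ0$ of unit trace for which $Q=m\,\mathbb E\,uu^*\prec I$ arises from some $\Sigma$. Indeed, if $\Sigma=D(I-Q)^{-1}$, then $\rho(I-Q)^{-1}$ solves (2). In all lower bounds we take $D$ proportional to $\operatorname{diag}(I_k,dI_{N-k})$ and let $d\to0$.

*(i)* The upper bound follows from (6). For the lower bound take $k=\lfloor m\rfloor+1\le N$. Then $Q\prec I$ for small $d$, and $q_1\to m/k\in[1/2,m/2]$. So, for small $d$,
$$\mathbb E\|H\|^2\ge\mathbb E\|H\mathbf e_1\|^2=\frac{q_1(m-q_1)}n\ge\frac m{5n}.$$
By (17) with $p=4$ and the Paley–Zygmund inequality, $\|H\|\ge c\sqrt{m/n}$ with probability at least $c$. Finally $H=\Delta-G(\omega-\mathbf 1)$, so (4) and (11) give $\|\Delta\|\ge\|H\|/(2+\|H\|)$.

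*The limit of $\xi$.* From now on $m=k$ is an integer. Put $g_1=\sum_{j\le k}|w_j|^2$, $g_2=\sum_{j>k}|w_j|^2$, $Y=dg_2/(g_1+dg_2)$ and $\bar y=\mathbb EY$. The entries of $Q$ are $1-\bar y$ and $k\bar y/(N-k)$, and $\bar y\to0$. Therefore $Q\prec I$ for small $d$, and
$$u^*Pu=\bar y(1-Y)+\Big(1-\frac{k\bar y}{N-k}\Big)Y,\qquad \mathbb E\,u^*Pu\sim2\bar y .$$
By monotone convergence $\bar y/d\to(N-k)/(k-1)$, which is infinite for $k=1$. Hence, almost surely,
$$\xi\to\frac{1+V}2,\qquad V=\frac{(k-1)g_2}{(N-k)g_1}.$$
For the RTE we have $\Phi(\omega)=0$, so (13) gives $\langle\xi\omega\rangle\ge1$. Together with (4), this yields
$$\|\Delta\|\ge\langle\xi\rangle^{-1}-1\ge1-\langle\xi\rangle. \tag{18}$$

*(iii)* For $k=1$ we have $\langle\xi\rangle\to1/2$. So (18) gives $\liminf_{d\to0}\|\Delta\|\ge1$ almost surely.

*(ii)* For $k=2$ we have $\mathbb EV=1$ and $\mathbb E[V\mid g_1]=1/g_1$. By (18), Fatou's lemma and Jensen's inequality,
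$$\mathcal R\ge\tfrac14\mathbb E|\langle V\rangle-1|\ge\tfrac14\mathbb E|\langle1/g_1\rangle-1| .$$
The second moment of $1/g_1$, truncated at level $t$, is asymptotic to $\log t$. By the CLT for slowly varying truncated variance [15, Section XVII.5], $\sqrt{2n/\log n}\,(\langle1/g_1\rangle-1)\to\mathcal N(0,1)$. This proves the lower bound.

For the upper bound we may assume that $n$ is large. Let $p=2-1/\log n$. For $1\le p\le2$, the von Bahr–Esseen inequality [16] states that $\mathbb E|\langle X\rangle-\mathbb EX|^p\le2n^{1-p}\,\mathbb E|X-\mathbb EX|^p$. With Lemma 2(c), it gives
$$\mathbb E|\langle X\rangle-\mathbb EX|\le C\sqrt{\log n/n}\qquad\text{for }X=\xi\text{ and }X=\zeta .$$
The other two terms of $\varepsilon$ have second moments at most $m^2/n$ and $m/n$. Since $\|\xi\|_{L^{3/2}}\le C$, Steps 1 and 3 of Appendix C apply and give the upper bound.

*(iv)* Put $\varepsilon_2=\eta^{-1/2}\|P^{1/2}H\|_F$, and suppose $\|\Delta\|\le1/10$. Then $\omega_i\ge9/10$, $\|\hat Q\|\le11/9$ and $\|A^{-1}\|\le10/9$. By (11) and (13),
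$$0.9\langle\xi\rangle-1\le3\varepsilon_2^2+0.03\langle\xi\rangle .$$
This fails when $\langle\xi\rangle\ge2$ and $\varepsilon_2\le1/3$.

The density of $V$ has order $t^{-k-1}$ at infinity. So, for small $d$, the event $2n<\xi_n<3n$ has probability at least $c_Nn^{-k}$. On it $\langle\xi\rangle\ge2$, and the last observation contributes at most $(\sqrt{3kn}+1)/n\le1/6$ to $\varepsilon_2$. The contribution of the other observations is independent of $\xi_n$ and has second moment at most $k/n$. For large $n$ it is below $1/6$ with probability at least $1/2$. ∎

## Appendix E. Proof of Theorem 5

We compare the RTE with a matrix having constant weights and use leave-one-out identities, as is done in the proportional regime in [5], [6]. Step 1 also uses the fluctuation averaging idea of random matrix theory [17]. Put
$$\alpha=\frac mn,\qquad \sigma=\frac1{1-\alpha},\qquad \epsilon_n=\sqrt{\frac{1+m}n},\qquad r_n=\frac{\epsilon_n}{\sqrt n}.$$

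Call $B\succeq0$ a *test matrix* if $h=m\,u^*Bu$ is bounded in $L^{5/2}$. By linearity it suffices to treat such $B$. Then $\operatorname{tr}BQ=O(1)$, $\operatorname{tr}BH=O_p(n^{-1/2})$ and $\mathbb E\|B^{1/2}H\|_F^2\le\alpha\operatorname{tr}BQ$. By Lemma 2, $P/\eta$ is a test matrix, with $h=\xi$. So is every positive semidefinite matrix of bounded trace, in particular $Q/m$ and $\mathcal L(B)$.

Let $F=\sigma\hat Q-Q$, $F_i=F-\alpha\sigma u_iu_i^*$ and $F_{ij}=F_i-\alpha\sigma u_ju_j^*$. Let $R,R_i,R_{ij}$ be the inverses of $I+F$, $I+F_i$, $I+F_{ij}$, all of which dominate $P$. Note that $R_i-I=-F_iR_i$ and $\|\alpha B^{1/2}u_iu_i^*\|_F^2\le\alpha\langle h\rangle$. With (17), this gives
$$\|R-I\|+\max_i\|R_i-I\|+\max_i\|B^{1/2}(R_i-I)\|_F=O_p(\epsilon_n). \tag{19}$$
Put $t_i=u_i^*(R_i-I)u_i$ and $\theta_i=(1+\alpha t_i)^{-1}\le\sigma$. The Sherman–Morrison formula reads
$$\sigma Ru_i=\theta_iR_iu_i,\qquad R_i-R=\alpha\theta_iR_iu_iu_i^*R_i. \tag{20}$$

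If each matrix $Y_i$ is independent of $u_i$, and Hermitian in the second bound below, then
$$\big|(\sqrt m\|Y_iu_i\|)_i\big|_4=O_p\big(\max_i\|Y_i\|_F\big),\qquad \Big|\Big(u_i^*Y_iu_i-\frac{\operatorname{tr}QY_i}m\Big)_i\Big|_2=O_p\Big(\frac{\max_i\|Y_i\|}{\sqrt{1+m}}\Big). \tag{21}$$
To see this, divide the $i$-th entry by the corresponding norm of $Y_i$ and apply Lemma 2(a) or (b) conditionally on $Y_i$. In particular, (19)–(21) show that $\tilde h_i=m\|B^{1/2}Ru_i\|^2$ satisfies $|\tilde h-h|_2=O_p(\epsilon_n)$.

**Step 1: expansion of $R$.** Let $k_i=m\,u_i^*BR_iu_i$, so that $|k|_2=O_p(1)$. From $I-R=R(\sigma\hat Q-Q)$ and (20),
$$\operatorname{tr}B(I-R)=\langle k_i-\operatorname{tr}BR_iQ\rangle+\langle(\theta_i-1)k_i\rangle+\langle\operatorname{tr}B(R_i-R)Q\rangle .$$
The second term is $O_p(\alpha|t|_2)$. The third equals $\alpha\langle\theta_iu_i^*R_iQBR_iu_i\rangle$, which is $O_p(1/n)$ by (21). The first equals $\operatorname{tr}BH+\langle Z_i(R_i-I)\rangle$, where
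$$Z_i(Y)=m\,u_i^*BYu_i-\operatorname{tr}BYQ .$$
For fixed $Y$ this variable is centered. By Cauchy–Schwarz and Lemma 2(a),
$$\mathbb E|Z_i(Y)|^2\le\mathbb E\big[h\cdot m\|B^{1/2}Yu\|^2\big]\le C\|B^{1/2}Y\|_F^2. \tag{22}$$

Set $Z_i=Z_i(R_i-I)1_{\{\|F_i\|\le1/2\}}$ and $Z_{ij}=Z_i(R_{ij}-I)1_{\{\|F_{ij}\|\le1/4\}}$. By (17), for large $n$ all these indicators equal one outside an event of probability $e^{-cn}$. Both $Z_i$ and $Z_{ij}$ have mean zero in $u_i$, and $Z_{ij}$ does not involve $u_j$. Hence $\mathbb EZ_i\overline{Z_j}=\mathbb E(Z_i-Z_{ij})\overline{(Z_j-Z_{ji})}$ for $i\ne j$, and
$$\mathbb E|\langle Z_i\rangle|^2\le\tfrac1n\mathbb E|Z_1|^2+\mathbb E|Z_1-Z_{12}|^2 .$$

By (22), $\mathbb E|Z_1|^2\le C\,\mathbb E\|B^{1/2}F_1\|_F^2\le C\epsilon_n^2$. On $\{\|F_{12}\|\le1/4\}$ we have $\|F_1\|\le1/2$ and
$$\|B^{1/2}(R_1-R_{12})\|_F^2\le C\alpha^2\|B^{1/2}R_{12}u_2\|^2 .$$
Averaging over $u_2$ bounds this by $C(\alpha^2/m)(1+\|B^{1/2}F_{12}\|_F^2)$. So this event contributes $O(m/n^2)$ to $\mathbb E|Z_1-Z_{12}|^2$.

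On the complement, use (22), Cauchy–Schwarz and $\|B^{1/2}F_1\|_F\le\sigma\langle\sqrt{mh}\rangle+C$. The contribution is at most $C(1+m)e^{-cn/2}$. Altogether,
$$\operatorname{tr}B(I-R)=\operatorname{tr}BH+O_p(r_n+\alpha|t|_2). \tag{23}$$

**Step 2: the vector $t$.** Let $H_i=H-(mu_iu_i^*-Q)/n$ and $z_i=u_i^*H_iu_i$. Conditioning on $u_i$ and using Lemma 2(a) gives $\mathbb Ez_i^2\le C/n$. The matrix
$$Y_i=R_i-I+H_i=(H_i-F_i)+F_iR_iF_i$$
is independent of $u_i$, and $\max_i\|Y_i\|=O_p(\epsilon_n^2)$. It differs from $R-I+H$ by $O_p(\alpha)$ in nuclear norm, uniformly in $i$.

By (23) with $B=Q/m$, we therefore have $\operatorname{tr}QY_i/m=O_p(r_n+\alpha|t|_2)$ uniformly in $i$. Since $t_i+z_i=u_i^*Y_iu_i$, (21) gives $|t+z|_2=O_p(r_n+\alpha|t|_2)$. As $\alpha\to0$, it follows that $|t|_2=O_p(n^{-1/2})$. Hence
$$|t+z|_2=O_p(r_n),\qquad \operatorname{tr}B(I-R)=\operatorname{tr}BH+O_p(r_n). \tag{24}$$

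**Step 3: the weights.** Put $g=\omega-\sigma\mathbf 1$, $G=G(g)$ and $X=I-A^{-1}$, so that $A=R^{-1}+G$. By Theorem 3, $\|\Delta\|$ and $|g|_\infty$ are $O_p(\epsilon_n)$. From $R-A^{-1}=RGA^{-1}$ and (20),
$$\frac{g_i}{\sigma\omega_i}=-\frac{\theta_it_i}{\sigma^2}+u_i^*RGA^{-1}u_i .$$
By (11), $\|G\|_F\le(m\|\hat Q\|)^{1/2}|g|_2$. By duality, (11) also gives $|(u_i^*Yu_i)_i|_2\le(\|\hat Q\|/m)^{1/2}\|Y\|_F$ for every $Y$. Replacing $RGA^{-1}$ by $G$ thus costs $O_p(\epsilon_n|g|_2)$ in the norm $|\cdot|_2$. With the symmetric matrix $J_{ij}=\alpha|u_i^*u_j|^2$, we obtain
$$|(I-J)g-z|_2=O_p(r_n+\epsilon_n|g|_2). \tag{25}$$

Next, $R-A^{-1}=RGR-RGA^{-1}GR$ and $\operatorname{tr}BRGR=\langle\tilde hg\rangle$. By (11), $\|B^{1/2}RG\|_F^2\le\|\hat Q\|\,|g|_\infty|g|_2|\tilde h|_2$. Together with (24), this gives
$$\operatorname{tr}BX=\operatorname{tr}BH+\langle hg\rangle+O_p(r_n+\epsilon_n|g|_2). \tag{26}$$
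Take $B=P/\eta$. Since $\operatorname{tr}PX=0$ by (4), we get $\langle\xi g\rangle=O_p(n^{-1/2}+\epsilon_n|g|_2)$.

Inequality (12) holds with probability tending to one. As $|Jf|_\infty\le\|G(f)\|$, it implies
$$|f|_\infty\le C_1\big(|(I-J)f|_\infty+|\langle\xi f\rangle|\big),\qquad C_1=16/\gamma. \tag{27}$$

We transfer (27) to the norm $|\cdot|_2$. Let $\gamma_1=1/(8C_1^2(1+|\xi|_2))$. By (27), an eigenvector $f$ of $J$ with eigenvalue within $\gamma_1$ of 1 satisfies $|f|_\infty\le2C_1|\langle\xi f\rangle|$. Suppose $f$ and $\tilde f$ are two orthogonal such eigenvectors, scaled so that $\langle\xi f\rangle=\langle\xi\tilde f\rangle=1$. Then (27) gives the contradiction
$$|f-\tilde f|_2\le4C_1^2\gamma_1<1/|\xi|_2\le|f|_2\le|f-\tilde f|_2 .$$

So these eigenvectors span at most a line. Write $g=g^{(1)}+g^{(2)}$, with $g^{(1)}$ in their span and $g^{(2)}$ orthogonal to it. Then
$$|g^{(2)}|_2\le|(I-J)g|_2/\gamma_1,\qquad |g^{(1)}|_2\le2C_1\big(|\langle\xi g\rangle|+|\xi|_2|g^{(2)}|_2\big).$$
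Since $|\xi|_2=O_p(1)$, we find $|g|_2=O_p(n^{-1/2}+\epsilon_n|g|_2)$, and so $|g|_2=O_p(n^{-1/2})$. The errors in (25) and (26) are therefore $O_p(r_n)$.

**Step 4: the linearized equation.** We have $(Jh)_i=\alpha h_i+\frac1n\sum_{j\ne i}m|u_i^*u_j|^2h_j$. Given $u_i$, the summands are independent with mean $h^{\mathcal L}_i=m\,u_i^*\mathcal L(B)u_i$. Their second moments are bounded, by Hölder's inequality and Lemma 2(a). Hence $|Jh-h^{\mathcal L}|_2=O_p(\epsilon_n)$.

Similarly, $\langle hz\rangle=n^{-2}\sum_{i\ne j}h_i\,u_i^*(mu_ju_j^*-Q)u_i$ has a kernel bounded in $L^2$. The mean of this kernel in $u_j$ is zero, and its mean in $u_i$ is $\operatorname{tr}\mathcal L(B)(mu_ju_j^*-Q)$. Hoeffding's decomposition gives $\langle hz\rangle=\operatorname{tr}\mathcal L(B)H+O_p(1/n)$.

Now use (25), and then (26) for the test matrix $\mathcal L(B)$:
$$\langle hg\rangle=\langle hz\rangle+\langle h^{\mathcal L}g\rangle+O_p(r_n)=\operatorname{tr}\mathcal L(B)X+O_p(r_n).$$
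Substituting in (26), we obtain, for every test matrix,
$$\operatorname{tr}\big[(I-\mathcal L)(B)\,X\big]=\operatorname{tr}BH+O_p(r_n). \tag{28}$$

**Step 5: inversion.** The inverse of $I-\mathcal L$ is not uniformly bounded, so we use the constraint $\operatorname{tr}PX=0$ once more. Freeze $N,\Sigma,\rho$, apply (12) to $f_i=u_i^*Yu_i$, and let the sample size tend to infinity. By the law of large numbers, every Hermitian $Y$ satisfies
$$\|Y\|\le C_1\big(\|(I-\mathcal L)Y\|+|\operatorname{tr}\mathcal L(P/\eta)Y|\big),$$
where $C_1$ depends only on $K$. By the Hahn–Banach theorem, there are a Hermitian $B_0$ and a real $\kappa$ with
$$\mathcal L(B)=(I-\mathcal L)B_0+\kappa\mathcal L(P/\eta),\qquad \max\{\|B_0\|_*,|\kappa|\}\le C_1\operatorname{tr}\mathcal L(B)=O(1).$$

Put $B_1=B+B_0-\kappa P/\eta$. This is a combination of test matrices with bounded coefficients, and $B=(I-\mathcal L)B_1+\kappa P/\eta$. By (28) and $\operatorname{tr}PX=0$,
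$$T^-=\operatorname{tr}BX=\operatorname{tr}B_1H+O_p(r_n).$$
Since $P=(I-\mathcal L)I$, we have $(I-\mathcal L)^{-1}B=B_1+(\kappa/\eta)I$. So $\psi$ differs from $m\,u^*B_1u$ by a constant, which proves (9) for $T^-$.

For $T^+$, note that $\Delta-(\sigma-1)Q=\sigma H+G$ and $\sigma-1=m/(n-m)$. By (26),
$$T^+=\sigma\operatorname{tr}BH+\langle hg\rangle=T^-+O_p(r_n).$$
Finally, $\psi-\mathbb E\psi$ is bounded in $L^{5/2}$ and $\sqrt n\,r_n\to0$. Lyapunov's theorem gives the Gaussian limit when $v>0$, and Chebyshev's inequality handles $v=0$. ∎
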